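# Bias-Corrected Inverse Regression for Model Free Variable Selection at the Optimal Signal Strength

Claude

*Autonomous unpublished manuscript*

**Summary.** The shrinkage inverse regression estimators of Bondell and Li (2009) select variables consistently and are asymptotically normal, provided that the number $p$ of predictors is fixed and a chosen set of inverse moments spans the central subspace. We remove both restrictions, and let the response depend on the indices through an arbitrary fixed conditional distribution. We assume a known structural dimension, the linearity condition, and sub-Gaussian predictors whose low-dimensional projections have regular densities. The number $s$ of active predictors need only satisfy $s\log(p\vee n)\le n^{1-\gamma}$ for a given $\gamma>0$. A new estimator then recovers the active set once each active row of an orthonormal basis has norm at least a constant times $\{(\log p)/n\}^{1/2}$, an order that cannot be improved. Linear functionals of the estimated basis have the oracle root-$n$ normal limit, even if $s$ far exceeds $\sqrt n$. Consistent selection becomes impossible if either linearity or knowledge of the dimension is dropped. The estimator uses exhaustive search, so the results are statistical rather than computational.

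*Keywords:* Bias correction; Central subspace; Coverage condition; Inverse regression estimation; Oracle property; Variable selection

## 1. Introduction

In a regression of a scalar response $Y$ on $X\in\mathbb R^p$, the central subspace $\mathcal S_{Y|X}$ is the smallest subspace such that $Y$ depends on $X$ only through the projection of $X$ onto it. A predictor is irrelevant exactly when its row in a basis of $\mathcal S_{Y|X}$ is zero (Cook, 2004). Variables can therefore be selected without a model for $Y|X$.

Bondell and Li (2009) did this by applying a garrote to the inverse regression estimators (IRE) of Cook and Ni (2005). Their Theorem 1 gives consistent selection and root-$n$ normality. It takes $p$ to be fixed and $d=\dim(\mathcal S_{Y|X})$ to be known, and it assumes that a given matrix of inverse moments spans $\mathcal S_{Y|X}$. This last assumption combines a *linearity* condition on $X$ with a *coverage* condition that restricts $Y|X$. The authors also observe that their estimator need not attain the oracle variance.

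Later work has followed two lines. The first keeps coverage. Chen, Zou and Cook (2010) obtained the oracle property for fixed $p$, Wu and Li (2011) let $p$ grow slowly, and Qian, Ding and Cook (2019) proved selection consistency for minimum discrepancy estimators when $p$ grows exponentially. For sparse sliced inverse regression, support recovery and optimal rates were studied by Neykov, Lin and Liu (2016), Tan, Shi and Yu (2020) and Lin, Li, Huang and Liu (2021). The recent kernel methods of Liu, Zhang and Li (2026) are likewise built on the first two inverse moments.

The second line aims at the whole central subspace, mostly for fixed $p$. Examples are Li, Zha and Chiaromonte (2005), Xia (2007), Ma and Zhu (2012, 2013) and Chen, Sheng and Yin (2018). These methods rely on smoothness of $Y|X$ or on further structure of the distribution.

This article treats selection in ultrahigh dimension with neither coverage nor smoothness of $Y|X$. Under linearity, known $d$ and regularity conditions on $X$, we prove exact selection at signal strength of order $\{(\log p)/n\}^{1/2}$. This is the order needed in the Gaussian linear model. We also prove oracle asymptotic normality, and both conclusions hold for nearly linear sparsity. We know of no earlier result that gives either conclusion for arbitrary links and non-Gaussian predictors in this regime.

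Section 2 sets out the problem and the conditions. Section 3 defines the estimator and states the main theorem. Section 4 shows that three of its requirements cannot be removed, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Inverse Regression and the Selection Problem

### 2.1. Linearity and coverage

Let $B_0\in\mathbb R^{p\times d}$, $d\ge1$, be an orthonormal basis of $\mathcal S_{Y|X}$. Put $P_0=B_0B_0^{\mathsf T}$ and $\Sigma=\mathrm{Var}(X)$. We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert space norms, and for the operator norm of derivatives and other maps between these spaces.

Linearity means that $\mathrm E(X|B_0^{\mathsf T}X)$ is affine. It places each vector $\Sigma^{-1}\mathrm{Cov}\{X,f(Y)\}$ in $\mathcal S_{Y|X}$ (Li, 1991), but these vectors may all be zero. For instance, let $X\sim N(0,I_p)$, $d=1$, and let $Y$ be binary with
$$\Pr(Y=1|X)=\tfrac12+h(B_0^{\mathsf T}X).$$
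Take $h$ to be a small nonzero step function that is orthogonal to quadratic polynomials under $N(0,1)$. Then $\mathrm E(X|Y)=0$ and $\mathrm{Var}(X|Y)=I_p$, so the first two inverse moments carry no information.

Linearity implies more, however:
$$\mathrm E\{X-\mathrm E(X|B_0^{\mathsf T}X)\mid Y,B_0^{\mathsf T}X\}=0. \tag{1}$$
The transformation $f$ may thus involve the indices as well as $Y$, an idea found in Cook and Li (2002) and Ma and Zhu (2012). Equation (1) can have spurious solutions, so we use it only near a consistent pilot estimate.

### 2.2. Active predictors and conditions

We observe $n$ independent copies of $(Y,X)$. Their law and $p$ may change with $n$, while $d$ is fixed. Let $\mathcal A$ index the nonzero rows of $B_0$, let $s=|\mathcal A|$, and let $b_n$ be the smallest norm among these rows. None of these quantities depends on the choice of orthonormal basis.

Fix $\gamma\in(0,1)$ and put $q=\lfloor n^{1-\gamma}/\log(p\vee n)\rfloor$. A vector or matrix is called *sparse* if it has at most $2q$ nonzero rows. A density on $\mathbb R^m$ is called *regular* if it is continuous and positive on an open convex set, is zero elsewhere, and is bounded by a multiple of $(1+\|x\|)^{-m-3}$.

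**(C1)** We have $s\le q$. For some basis $\eta$ of $\mathcal S_{Y|X}$, the law of $(Y,U)$, where $U=\eta^{\mathsf T}X$, does not depend on $n$.

**(C2)** $\mathrm E(X|U)$ is an affine function of $U$.

**(C3)** For each sparse unit vector $v$, the sub-Gaussian norm of $v^{\mathsf T}X$ is at most a constant $\kappa$. For $1\le m\le2d$ there is a fixed $L^1$-compact set $\mathcal F_m$ of regular densities that contains the density of $V^{\mathsf T}X$ for every sparse $p\times m$ matrix $V$ with orthonormal columns.

Condition (C1) keeps the regression on the indices from changing with $n$, but does not restrict its form. The response may be discrete, heavy tailed, or a noiseless and nowhere continuous function of $U$. Examples satisfying (C3) are given in Section 3.4.

## 3. Bias-Corrected Inverse Regression Estimation

### 3.1. The estimator

Set
$$n_0=\lfloor n/\log n\rfloor,\qquad \delta=n^{-\gamma/4},\qquad k=\lceil2/\gamma\rceil .$$
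Steps 1 and 2 use a first block of $n_0$ observations, with empirical distribution $\hat{\mathbb P}$.

*Step 1: pilot.* Let $l_n=\lceil\log\log n\rceil$. Partition $\mathbb R^d$ into the dyadic cubes of side $2^{-l_n}$ that fill $[-l_n,l_n)^d$ and one remaining cell. Among orthonormal $p\times d$ matrices with at most $q$ nonzero rows, let $\tilde B$ maximize
$$\hat T(B)=\int\sum_{\text{cells }c}\frac{\hat{\mathbb P}(Y\le r,\ B^{\mathsf T}X\in c)^2}{\hat{\mathbb P}(B^{\mathsf T}X\in c)}\,d\Phi(r).$$
Here $\Phi$ is the standard normal distribution function and $0/0=0$. This is a partition version of a dependence measure like that of Azadkia and Chatterjee (2021).

*Step 2: minimum discrepancy on subsets.* Take a set $J$ of at most $2q$ predictors. For $\theta=(B,\Gamma)\in\mathbb R^{J\times d}\times\mathbb R^{J\times(d+1)}$, write $\bar U_B=(1,X_J^{\mathsf T}B)^{\mathsf T}$ and define
$$g_\theta=(X_J-\Gamma\bar U_B)\otimes(\bar U_B,\ e_B),\qquad e_B(r,t)=\exp\{i(rY+t^{\mathsf T}B^{\mathsf T}X_J)\}.$$
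Fourier weights of this kind go back to Bierens (1982). With $\nu=N(0,I_{d+1})$, we regard $g_\theta$ as an element of $\mathcal H_J=\{\mathbb R^{d+1}\times L^2(\nu;\mathbb C)\}^J$, equipped with the real part of the usual inner product. Put $M(\theta)=\mathrm Eg_\theta$ and $\hat M(\theta)=\hat{\mathbb P}g_\theta$.

A subscript $J$ on a matrix selects its rows in $J$. Let $\Theta_J=\{\theta:\tilde B_J^{\mathsf T}B=I_d\}$, and let $\mathcal T_J$ be the linear space parallel to $\Theta_J$. Let $\tilde\theta_J=(\tilde B_J,\tilde\Gamma_J)$, where $\tilde\Gamma_J$ is the least squares coefficient of $X_J$ on $(1,\tilde B^{\mathsf T}X)$. Define $\check\theta_J$ to minimize
$$\|\hat M(\theta)\|+\delta\|\theta-\tilde\theta_J\|\quad\text{over }\theta\in\Theta_J,\ \|\theta-\tilde\theta_J\|\le1. \tag{2}$$
Let $K_J$ be the Moore–Penrose inverse of the derivative $D\hat M(\check\theta_J)$ restricted to $\mathcal T_J$.

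*Step 3: bias correction.* Fix weights $\omega_a$, $a\in\{0,\ldots,k\}^k$, such that
$$\sum_a\omega_a\pi(a)=\sum_{j=0}^k\frac{1}{j!}\,\partial_1\cdots\partial_j\pi(0) \tag{3}$$
for every polynomial $\pi$ on $\mathbb R^k$ of degree at most $k$. Such weights exist because $\pi$ is determined by its values on the grid, and they sum to one.

Start with $\xi_0=0$. Given the recipe for $\xi_l$, compute $k$ copies $\xi_l^{(1)},\ldots,\xi_l^{(k)}$ from disjoint data. Take one further block, with empirical mean $\hat M'(\theta)$ of $g_\theta$, and set
$$\xi_{l+1}=\sum_a\omega_a\{z_a-K_J\hat M'(\check\theta_J+z_a)\},\qquad z_a=\sum_{j=1}^ka_j\xi_l^{(j)}. \tag{4}$$
The corrected estimate is $\hat\theta_J=\check\theta_J+\xi_k$, and its $B$-component is denoted by $\hat B^J$.

The number of blocks depends only on $\gamma$. All have size $n_0$, except that the block used in the final application of (4) contains the remaining $n\{1-o(1)\}$ observations. If Step 2 is undefined for some $J$, put $\hat B^J=0$. Estimating Taylor terms by products of independent factors is an established device; see Robins, Li, Tchetgen and van der Vaart (2008) and Koltchinskii and Li (2023). In (4) it is applied to a Gauss–Newton map.

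*Step 4: selection.* Say that a set $S$ *passes* if
$$n\|\hat B^J_{J\setminus S}\|^2\le\lambda_n|J\setminus S|\quad\text{for every }J\supsetneq S\text{ with }|J|\le2q. \tag{5}$$
Let $\hat{\mathcal A}$ be a passing set of smallest size. Let $\hat B$ be $\hat B^{\hat{\mathcal A}}$ padded with zero rows, and let $\hat P$ be the projection onto its span.

The inequality in (5) says that the garrote criterion $n(1-\alpha)^2\|\hat B^J_{J\setminus S}\|^2+2\lambda_n|J\setminus S||\alpha|$ is minimized at $\alpha=0$. So $S$ passes if every group added to it is shrunk away. Choosing the smallest passing set is in the spirit of Lepski (1991).

### 3.2. Computations

No integration over $\nu$ is needed. The inner product of $e_B$ at $(y,x)$ with $e_{B'}$ at $(y',x')$ equals
$$\exp[-\{(y-y')^2+\|B^{\mathsf T}x-B'^{\mathsf T}x'\|^2\}/2],$$
so Steps 2 and 3 involve only this kernel and its derivatives. Steps 1 and 4 search over subsets, and their cost is exponential in general.

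### 3.3. Asymptotic properties

To state a limit law we fix a basis. For a $p\times d$ matrix $H$, put $\eta_H=B_0(H^{\mathsf T}B_0)^{-1}$ and $\hat\eta_H=\hat B(H^{\mathsf T}\hat B)^{-1}$. For example, $H$ may set $d$ chosen rows equal to $I_d$.

**Theorem 1** *Suppose that $d$ is known and that (C1)–(C3) hold. There is a constant $C_0$, depending only on $\gamma$, $\kappa$, the sets $\mathcal F_m$ and the law of $(Y,U)$, such that if*
$$\lambda_n\to\infty,\qquad\lambda_n\ge C_0\log p,\qquad nb_n^2>4\lambda_n,$$
*then the following hold.*

*(a) Exact selection: $\Pr(\hat{\mathcal A}=\mathcal A)\to1$.*

*(b) Oracle rate: $\|\hat P-P_0\|=O_p\{(s/n)^{1/2}\}$.*

*(c) Oracle limit law: let $H$ and $L$ be nonrandom $p\times d$ matrices with $\|H\|$, $\|L\|$ and $\|(H^{\mathsf T}B_0)^{-1}\|$ bounded. Then*
$$\sqrt n\,\langle L,\hat\eta_H-\eta_H\rangle=n^{-1/2}\sum_{j=1}^n\zeta_j+o_p(1),$$
*where the $\zeta_j$ are independent copies of the centred variable (10) in the Appendix, whose sub-exponential norm is bounded. If $\sigma_n^2=\mathrm{Var}(\zeta_1)$ is bounded away from zero, the left side divided by $\sigma_n$ converges in law to $N(0,1)$. The same expansion holds for the oracle that applies Steps 1–3 to $(Y,X_{\mathcal A})$ alone, with $J=\mathcal A$.*

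The procedure does not use $s$, and it needs no irrepresentable or constant variance condition. Since $sb_n^2\le d$, a signal of order $\{(\log p)/n\}^{1/2}$ is possible only if $s\log p=O(n)$. Condition (C1) comes within a factor $n^\gamma\log n$ of this bound.

Step 3 is what allows such large $s$. The usual analysis of a single Gauss–Newton step leaves a second-order term of size $s/n$, which is not negligible at the root-$n$ scale once $s$ reaches $\sqrt n$. Each application of (4) reduces the bias by a further factor $\delta$.

### 3.4. Some special cases

First let the law of $(Y,X)$ be fixed, as in Bondell and Li (2009). Then (C1) holds for large $n$. Condition (C3) holds if $X$ is sub-Gaussian with a regular density, because marginals of regular densities are regular and the compact orthogonal group acts continuously on $L^1$. Under linearity, any $\lambda_n\to\infty$ with $\lambda_n/n\to0$ then gives consistent selection and a normal limit for $\sqrt n\,\mathrm{vec}(\hat\eta_H-\eta_H)$. The limit is singular, as the constraint $H^{\mathsf T}\hat\eta_H=I_d$ requires.

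For growing $p$, (C3) holds for every uniformly sub-Gaussian log-concave design whose covariance eigenvalues are bounded away from zero. Its projections are log-concave, and log-concave densities with bounded means and with covariances bounded above and below form an $L^1$-compact set (see Cule and Samworth, 2010). Gaussian designs are included, and for them (C2) is automatic. In particular, the example of Section 2.1 is covered.

Finally, let $X=B_0U+\sigma(U)(I_p-P_0)\varepsilon$. Here $U$ is standard normal or uniform on a cube, $\varepsilon\sim N(0,I_p)$ is independent of $U$, and $\sigma$ is continuous and lies between two positive constants. Every projection in (C3) has the law of a projection of one fixed regular vector in $\mathbb R^{3d}$. Thus (C2) and (C3) hold, although the constant variance condition fails for nonconstant $\sigma$.

## 4. Limits of Model Free Selection

We next examine the signal condition, linearity and knowledge of $d$. A *selector* is any measurable, possibly randomized, estimator of $\mathcal A$.

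**Theorem 2** *(a) Let $2\le s<p$ and $0<b^2\le1/s$. For each selector there is a model $Y=\eta^{\mathsf T}X+\varepsilon$ with $(X,\varepsilon)\sim N(0,I_{p+1})$, $\|\eta\|=1$, $s$ active predictors and $b_n=b$, under which the selector errs with probability at least $1-(nb^2+\log2)/\log(p-s+1)$.*

*Now let $\mathcal L$ be the class of fixed laws in which $Y$ is binary and $X$ has a continuous positive density on $[0,1]^2$. These laws satisfy (C1) and (C3) for large $n$ whenever $d\ge1$.*

*(b) No selector is consistent for all laws in $\mathcal L$ with $d=1$.*

*(c) No selector is consistent for all laws in $\mathcal L$ that satisfy (C2).*

Part (a) is a standard Fano bound (compare Wainwright, 2009). It shows that the signal condition of Theorem 1 has the minimax order when $p\to\infty$ and $\log(p-s)\asymp\log p$.

Parts (b) and (c) are related to the hardness of conditional independence testing (Shah and Peters, 2020). Their proof uses Baire category, as do Boeken, Skapinakis, Genin and Mooij (2026) and Sutherland (2026). The additional point is that selection stays impossible when $d$ is known, and also when linearity holds. With both, Theorem 1 applies to all of these laws.

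## 5. Discussion

Under (C1)–(C3) with known $d$, an arbitrary link costs only a constant factor in the signal strength needed for exact selection. That constant depends on the regression and is not explicit. Taking $\lambda_n=\log p\,\log\log n$ avoids it, at the price of a factor $\log\log n$ in $nb_n^2$.

Our conditions are not weaker than those of Bondell and Li (2009) in every respect, since they require neither a density nor sub-Gaussian tails for $X$. We do not claim that the variance in Theorem 1(c) is semiparametrically efficient. We also do not know whether the factor $n^\gamma$ in (C1) can be removed.

The procedure is a theoretical one, and we report no numerical study. Statistical query bounds for sparse single-index models, discussed by Chen, Wu, Lu, Yang and Wang (2026), suggest that no polynomial-time method works for all links at this sparsity.

## Appendix: Justifications

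### Outline of Proof of Theorem 1

Lemmas 1 and 2 are analytic tools, and Lemma 3 shows that the pilot is consistent. Lemmas 4 and 5 show that $M$ is smooth and that its derivative is nondegenerate, uniformly over all supersets of $\mathcal A$. Lemma 6 gives a crude rate for Step 2. Lemma 7 turns it into a root-$n$ exponential bound in every direction, and a union bound then settles Step 4.

Positive constants $c$ and $C$ depend only on the quantities listed in Theorem 1, and $n$ is taken large. Put
$$\epsilon_n=\{q\log(p\vee n)/n_0\}^{1/2},\qquad x_n=n_0\delta^2 .$$
Then $\epsilon_n=O(n^{-\gamma/2}\sqrt{\log n})=o(\delta)$, $q\log(p\vee n)=o(x_n)$ and $\delta^{k+1}=o(n^{-1/2})$.

By (C3), $c\le\mathrm{Var}(v^{\mathsf T}X)\le C$ for sparse unit vectors $v$. The lower bound holds because an $L^1$-compact set of densities cannot approach a point mass. Since $\mathrm{Var}(U)$ is fixed, $\eta=B_0G_n$ with $G_n$ and $G_n^{-1}$ bounded.

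Let $\rho_r(u)=\Pr(Y\le r|U=u)$, and let $\Omega_U$ be the open convex set on which the density of $U$ is positive. We shall use the following fact.

**(M)** There is no $a\ne0$ such that the distributional derivative $\partial_a\rho_r$ vanishes on $\Omega_U$ for almost every $r$.

Indeed, by convexity, $\rho_r(U)$ would then be a function of the projection of $U$ onto $a^\perp$ for a dense set of $r$. This would give a dimension reduction subspace of dimension $d-1$.

### Seven lemmas

**Lemma 1** *Let $(U,W)\in\mathbb R^d\times\mathbb R^m$ have a regular density $f$, and let $Y$ be independent of $W$ given $U$. Let $Z=D^{\mathsf T}W$ for a nonzero $m\times d$ matrix $D$, and let $\beta:\mathbb R^d\to\mathbb R^d$ be affine. Suppose that*
$$\mathrm E[\{iZZ^{\mathsf T}t-\beta(U)\}e^{i(rY+t^{\mathsf T}U)}]=0\quad\text{for all }r,t.$$
*Then there is $a\ne0$ with $\partial_a\rho_r=0$ on $\Omega_U$ for every $r$.*

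**Proof of Lemma 1:** Integrate the hypothesis against the Fourier transform of $\varphi\in C_c^\infty(\mathbb R^d)$. This gives
$$\mathrm E[\{ZZ^{\mathsf T}\nabla\varphi(U)-\beta(U)\varphi(U)\}e^{irY}]=0 .$$
By uniqueness of Fourier transforms, $e^{irY}$ may be replaced by $1$ or by the indicator of $\{Y\le r\}$. Conditioning on $U$, we obtain for both $\rho=1$ and $\rho=\rho_r$
$$\int\rho\,(Q\nabla\varphi-f_U\beta\varphi)\,du=0,\qquad Q(u)=D^{\mathsf T}\Big\{\int ww^{\mathsf T}f(u,w)\,dw\Big\}D. \tag{6}$$

For $u\in\Omega_U$, the fibre over $u$ meets the boundary of the convex set $\{f>0\}$ in a null set. Dominated convergence therefore makes $Q$ and $f_U$ continuous on $\Omega_U$. The matrix in braces is positive definite there.

Let $\ell=\mathrm{rank}(D)$. Rotate coordinates so that $u=(v,v')$, where $v\in\mathbb R^\ell$ parametrizes the range of $D^{\mathsf T}$. Then $Q=\mathrm{diag}(Q_1,0)$ with $Q_1$ positive definite. Let $\beta_1$ consist of the first $\ell$ entries of $f_U\beta$.

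Fix $u_0\in\Omega_U$ and a product $\mathcal B\times\mathcal B'$ of balls of radius $h$, centred at $u_0$, whose closure lies in $\Omega_U$. Apply the first $\ell$ equations of (6) to product test functions, and use separability of $H_0^1(\mathcal B)$. For almost every $v'\in\mathcal B'$ we get
$$\int_{\mathcal B}\rho\,\Big(\sum_{j,j'}Q_{1,jj'}\partial_{j'}\phi_j-\beta_1^{\mathsf T}\phi\Big)dv=0\quad\text{for all }\phi\in H_0^1(\mathcal B)^\ell. \tag{7}$$
Since (7) holds for $\rho_r$ and for constants, it holds for $\sigma$, defined as $\rho_r(\cdot,v')$ minus its mean over $\mathcal B$.

We use the theorem of Bogovskii (1979): each mean-zero $\sigma\in L^2(\mathcal B)$ equals $\mathrm{div}\,\phi_\sigma$ for some $\phi_\sigma\in H_0^1(\mathcal B)^\ell$ with $\|\nabla\phi_\sigma\|_2\le C_\ell\|\sigma\|_2$. By scaling, $C_\ell$ does not depend on $h$. For $\ell=1$, $\phi_\sigma$ is simply a primitive of $\sigma$.

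Take $\phi=Q_1(u_0)^{-1}\phi_\sigma$ in (7), so that $\sum Q_{1,jj'}(u_0)\partial_{j'}\phi_j=\sigma$. Poincaré's inequality yields
$$\|\sigma\|_2^2\le C(u_0)\big\{\sup\|Q_1-Q_1(u_0)\|+h\sup\|\beta_1\|\big\}\|\sigma\|_2^2,$$
with suprema over $\mathcal B\times\mathcal B'$. For small $h$ this forces $\sigma=0$. Thus $\partial_{v_1}\rho_r=0$ near every $u_0\in\Omega_U$. $\square$

In the next lemma, $n$ may index any sequence of laws that satisfy (C1)–(C3) with the same $\kappa$, $\mathcal F_m$ and law of $(Y,U)$.

**Lemma 2** *Let $\Delta_n$ be bounded $p\times d$ matrices such that $(B_0,\Delta_n)$ is sparse and $\|(I_p-P_0)\Delta_n\|\ge c$. Along a subsequence we can write*
$$\Delta_n=\eta N_n+V_nD_n,\qquad \eta^{\mathsf T}\Sigma V_n=0,$$
*where $V_n$ has a fixed number $m\le d$ of orthonormal columns and is supported on the nonzero rows of $(B_0,\Delta_n)$. The subsequence can be chosen so that $N_n\to N$, $D_n\to D\ne0$ and $G_n\to G$ with $G$ invertible.*

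*With $W_n=V_n^{\mathsf T}(X-\mathrm EX)$, it can also be chosen so that $(Y,U,W_n)$ converges in total variation to some $(Y,U,W)$. In the limit, $(U,W)$ has a regular density and $Y$ is independent of $W$ given $U$.*

**Proof of Lemma 2:** Put $N_n=\mathrm{Var}(U)^{-1}\eta^{\mathsf T}\Sigma\Delta_n$, and let $V_n$ be an orthonormal basis for the columns of $\Delta_n-\eta N_n$. The matrices $N_n$ and $D_n$ are bounded, and $\|D_n\|\ge\|(I_p-P_0)\Delta_n\|\ge c$.

The covariance matrix of $(U,W_n)$ is block diagonal, with eigenvalues between $c$ and $C$. Hence the singular values of $(\eta,V_n)$ are bounded away from zero and infinity. So $(U,W_n)$ is the image of a projection covered by (C3) under a bounded affine map with bounded inverse.

Invertible affine maps preserve regularity and act continuously on $L^1$. By compactness, the densities of $(U,W_n)$ therefore converge in $L^1$ along a subsequence to a regular density. The law of $Y$ given $(U,W_n)$ is a fixed kernel depending only on $U$, which gives the remaining claims. $\square$

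**Lemma 3** $\|(I_p-P_0)\tilde B\|=o_p(1)$.

**Proof of Lemma 3:** Let $T_n$ be the population version of $\hat T$, and put
$$T(B)=\int\mathrm E\{\Pr(Y\le r|B^{\mathsf T}X)^2\}\,d\Phi(r).$$
Jensen's inequality gives $T_n(B)\le T(B)\le T^*$, where $T^*=\int\mathrm E\rho_r(U)^2\,d\Phi(r)$.

For a cube $c$, the event $\{Y\le r,B^{\mathsf T}X\in c\}$ is an intersection of $2d+1$ half-spaces, each involving at most $q$ variables. The logarithm of the shatter coefficient of these events is $O\{q\log(p\vee n)\}$. By the Vapnik–Chervonenkis inequality, their probabilities are estimated uniformly within $O_p(\epsilon_n)$. The unbounded cell is handled by subtraction.

The map $(x,y)\mapsto x^2/y$ is Lipschitz on $0\le x\le y$, and the number of cells is at most a power of $\log n$. Hence $\sup_B|\hat T-T_n|=o_p(1)$.

Moreover $T_n(B_0)\to T^*$. To see this, approximate $\rho_r$ in $L^2$ by continuous functions of compact support. In the coordinates $U$, the bounded cells shrink uniformly and exhaust $\mathbb R^d$. It follows that $T(\tilde B)\to T^*$ in probability.

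It remains to rule out a sequence of admissible matrices $B_n$ with $T(B_n)\to T^*$ and $\|(I_p-P_0)B_n\|\ge c$. Apply Lemma 2 to $B_n$, and stack $N_n$ and $D_n$ into $\Lambda_n\to\Lambda$. The limit has rank $d$, because $(\eta,V_n)\Lambda_n=B_n$ is orthonormal.

Complete $\Lambda$ to an invertible matrix, change variables and integrate out the added coordinates. The density of $\Lambda_n^{\mathsf T}(U,W_n)$ and its subdensity on $\{Y\le r\}$ then converge in $L^1$. Using the Lipschitz property of $x^2/y$ again,
$$T^*=\lim T(B_n)=\int\mathrm E\big[\mathrm E\{\rho_r(U)\mid\Lambda^{\mathsf T}(U,W)\}^2\big]\,d\Phi(r).$$
Thus, for almost every $r$, $\rho_r(U)$ is almost surely a function of $\Lambda^{\mathsf T}(U,W)$.

The kernel of $\Lambda^{\mathsf T}$ has dimension $m$. It differs from $\{0\}\times\mathbb R^m$ because $D\ne0$, so it contains some $(a,a')$ with $a\ne0$. Differentiating in this direction gives $\partial_a\rho_r=0$ on $\Omega_U$, contrary to (M). $\square$

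Replacing $\tilde B$ by $\tilde BO$, with $O$ orthogonal, sends $(B,\Gamma)$ to $(BO,\Gamma\,\mathrm{diag}(1,O))$. It acts isometrically on $\mathcal H_J$, since $\nu$ is rotation invariant, and it changes neither $\hat{\mathcal A}$ nor $\hat\eta_H$. From now on we may therefore assume that $\|\tilde B-B_0\|=o_p(1)$.

**Lemma 4** *Fix $R_0<\infty$. The following hold uniformly over $|J|\le2q$, over $\theta,\theta'$ of norm at most $R_0$, and over unit vectors $h\in\mathcal H_J$.*

1. *$\|D^jM(\theta)\|\le C$ for $1\le j\le k+1$.*
2. *$\langle h,g_\theta\rangle$ has sub-exponential norm at most $C$, and $\mathrm E\langle h,g_\theta-g_{\theta'}\rangle^2\le C\|\theta-\theta'\|^2$.*
3. *$\sup_{J,\theta}\{\|\hat M(\theta)-M(\theta)\|+\|D\hat M(\theta)-DM(\theta)\|\}=O_p(\epsilon_n)$.*

**Proof of Lemma 4:** Call $v_0+v^{\mathsf T}X$ a *form* if $v$ is sparse and $v_0^2+\|v\|^2\le1$. Fix $(r,t)$. Take the $j$th derivative of $g_\theta$ in unit directions, and pair it with a unit vector of $\mathbb R^J$.

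The result is a sum of boundedly many terms. Each is a product of at most $\max(2,j+1)$ forms, a factor of modulus one, and a coefficient bounded by $C(1+\|t\|)^j$. Parts 1 and 2 follow from (C3) and the inequalities of Hölder and Minkowski.

For part 3, define
$$Z(r,\tau)=\sup\big|(\hat{\mathbb P}-\mathrm E)\,\ell_1\ell_2\,e^{i(rY+\tau w^{\mathsf T}X)}\big|,$$
where the supremum is over forms $\ell_1,\ell_2$ and sparse $w$ with $\|w\|\le1$. These indices have an $n^{-2}$-net whose log-cardinality is $O\{q\log(p\vee n)\}$. Bernstein's inequality and a union bound show that the maximum over the net has $L^2$ norm at most $C\epsilon_n$.

Moving to the net changes each summand by at most $C(1+\tau)n^{-2}(1+\sqrt q\max_j|X_j|)^3$. The $L^2$ norm of this quantity is at most $C(1+\tau)n^{-1/2}$. Hence $\mathrm EZ(r,\tau)^2\le C(1+\tau)^2\epsilon_n^2$.

The square of the supremum in part 3 is at most
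$$CZ(0,0)^2+C\int(1+\|t\|)^2Z(r,R_0\|t\|)^2\,d\nu(r,t),$$
which has expectation $O(\epsilon_n^2)$. $\square$

Let $\mathcal J=\{J\supseteq\mathcal A:|J|\le2q\}$. For $J\in\mathcal J$, we identify a matrix supported on $\mathcal A$ with its rows in $J$. Define $\theta_0=(B_0,\Gamma_0)$ by $\mathrm E(X_J|U)=\Gamma_0\bar U_{B_0}$. The matrix $\mathrm E(\bar U_{B_0}\bar U_{B_0}^{\mathsf T})$ has a bounded inverse, so $\|\theta_0\|\le C$.

**Lemma 5** *For all $J\in\mathcal J$ and all $(\Delta,\dot\Gamma)$ with $B_0^{\mathsf T}\Delta=0$,*
$$\|DM(\theta_0)[\Delta,\dot\Gamma]\|\ge c\|(\Delta,\dot\Gamma)\|.$$

**Proof of Lemma 5:** Write $\bar U=\bar U_{B_0}$, $e=e_{B_0}$ and $R=X_J-\Gamma_0\bar U$. Let $\Gamma_0^{(1)}$ be the slope block of $\Gamma_0$, and put $\dot R=-\dot\Gamma\bar U-\Gamma_0^{(1)}\Delta^{\mathsf T}X_J$. The two blocks of the derivative are
$$\mathrm E\{\dot R\bar U^{\mathsf T}+R(0,X_J^{\mathsf T}\Delta)\}\qquad\text{and}\qquad\mathrm E\{(\dot R+iR\,t^{\mathsf T}\Delta^{\mathsf T}X_J)e\}.$$

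Suppose that both tend to zero along a sequence of laws, sets $J$ and unit directions. If $\Delta\to0$ along a subsequence, the first block gives $\dot\Gamma\,\mathrm E(\bar U\bar U^{\mathsf T})\to0$. Then $\dot\Gamma\to0$, which is impossible. So $\|\Delta\|$ stays away from zero, and Lemma 2 applies to $\Delta$.

Put $Z_n=D_n^{\mathsf T}W_n$. Since $V_n^{\mathsf T}\Sigma\eta=0$, condition (C2) gives
$$V_n^{\mathsf T}\Gamma_0^{(1)}=0,\qquad(V_nD_n)^{\mathsf T}R=Z_n,\qquad\mathrm E(Z_n|Y,U)=0 .$$
Also, $\Delta^{\mathsf T}X_J-Z_n$ is a function of $U$. Multiplying the second block by $(V_nD_n)^{\mathsf T}$ therefore gives
$$\mathrm E[\{iZ_nZ_n^{\mathsf T}t-\beta_n(B_0^{\mathsf T}X)\}\exp\{i(rY+t^{\mathsf T}B_0^{\mathsf T}X)\}],$$
where $\beta_n$ is affine with bounded coefficients. This expression tends to zero in $L^2(\nu)$.

Pass to a subsequence on which $\beta_n$ converges. By Lemma 2 and uniform integrability, the expression converges at every $(r,t)$. Its limit is the expectation in Lemma 1, with $U$ replaced by $(G^{\mathsf T})^{-1}U$. The limit is continuous in $(r,t)$, and by Fatou's lemma it vanishes almost everywhere, so it vanishes everywhere. Lemma 1 now contradicts (M). $\square$

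Put $B_*=B_0(\tilde B^{\mathsf T}B_0)^{-1}$, and define $\theta_*=(B_*,\Gamma_*)$ by $\mathrm E(X_J|U)=\Gamma_*\bar U_{B_*}$. For $J\in\mathcal J$ we have $\theta_*\in\Theta_J$, and $M(\theta_*)=0$ by (1). Also $\theta_*-\theta_0=o_p(1)$, uniformly in $J$.

**Lemma 6** *There is an event $\mathcal E$, determined by the first block, with $\Pr(\mathcal E)\to1$, on which for all $J\in\mathcal J$*
$$\|\check\theta_J\|\le C,\qquad\|\check\theta_J-\theta_*\|\le\delta,\qquad\|K_J\|\le C,\qquad\|\{I-K_JDM(\check\theta_J)\}|_{\mathcal T_J}\|\le\delta .$$

**Proof of Lemma 6:** All statements in this proof are uniform in $J$. Lemma 3 and the bound on $Z(0,0)$ give $\tilde\theta_J-\theta_*=o_p(1)$.

On $\mathcal T_J$ we have $\|B_0^{\mathsf T}\Delta\|\le\|\tilde B-B_0\|\,\|\Delta\|$. By Lemmas 4 and 5, with probability tending to one, $DM(\theta)$ is bounded below on $\mathcal T_J$ for all $\theta$ in a fixed neighbourhood of $\theta_0$. Taylor's theorem then gives $\|M(\theta)\|\ge c\|\theta-\theta_*\|$ for $\theta\in\Theta_J$ within a fixed distance of $\theta_*$.

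Comparing the values of (2) at $\check\theta_J$ and $\theta_*$,
$$\|M(\check\theta_J)\|+\delta\|\check\theta_J-\tilde\theta_J\|\le O_p(\epsilon_n)+\delta\|\theta_*-\tilde\theta_J\|.$$
Since $\epsilon_n=o(\delta)$, this shows first that $\check\theta_J-\theta_*=o_p(1)$. The triangle inequality then gives
$$c\|\check\theta_J-\theta_*\|\le O_p(\epsilon_n)+\delta\|\check\theta_J-\theta_*\|,$$
so $\|\check\theta_J-\theta_*\|=O_p(\epsilon_n)$.

By Lemma 4, $D\hat M(\check\theta_J)$ is also bounded below on $\mathcal T_J$. Hence $K_J$ is a bounded left inverse of it. On $\mathcal T_J$ we conclude that $I-K_JDM(\check\theta_J)=K_J(D\hat M-DM)(\check\theta_J)=O_p(\epsilon_n)$. $\square$

**Lemma 7** *Condition on a first block in $\mathcal E$. Let $J\in\mathcal J$, let $v$ be a unit vector, and let $1\le x\le x_n$. With probability at least $1-Ce^{-x}$,*
$$|\langle v,\hat\theta_J-\theta_*\rangle|\le C(x/n)^{1/2}.$$
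*With the same probability, the points $z_a$ in the final application of (4) satisfy $\|z_a\|\le C\delta$, and*
$$\Big|\Big\langle v,\ \hat\theta_J-\theta_*+\sum_a\omega_aK_J(\hat M'-M)(\check\theta_J+z_a)\Big\rangle\Big|\le C\{\delta(x/n_0)^{1/2}+\delta^{k+1}\}. \tag{8}$$

**Proof of Lemma 7:** We may take $v\in\mathcal T_J$. Put $\xi_*=\theta_*-\check\theta_J$, and define $F(z)=z-K_JM(\check\theta_J+z)$ on $\mathcal T_J$. Then $F(\xi_*)=\xi_*$, $\|\xi_*\|\le\delta$ and $\|DF(0)\|\le\delta$. The derivatives of $F$ up to order $k+1$ are bounded on the unit ball.

We prove by induction on $l\le k$ that, for every unit $v$ and $1\le x\le2^{k-l}x_n$,
$$\Pr\big[|\langle v,\xi_l-\xi_*\rangle|>C_l\{(x/n_0)^{1/2}+\delta^{l+1}\}\big]\le C_le^{-x}. \tag{9}$$
The case $l=0$ is immediate.

Assume (9) for some $l<k$. Apply it with $x=2^{k-l}x_n$ on a $1/2$-net of the unit sphere of $\mathcal T_J$. The net has at most $5^{2q(2d+1)}=e^{o(x_n)}$ points. So, outside an event of probability $C\exp(-2^{k-l-1}x_n)$, all $k$ copies $\xi^{(j)}=\xi_l^{(j)}$ have norm at most $C\delta$. Fix $x\le2^{k-l-1}x_n$ and write
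$$\xi_{l+1}=\sum_a\omega_aF(z_a)-\sum_a\omega_aK_J(\hat M'-M)(\check\theta_J+z_a).$$

Consider the second sum. Given copies of norm at most $C\delta$, it is a centred average over a fresh block, of size $n'\ge n_0$ say. By Lemma 4 and Bernstein's inequality, its inner product with $v$ is at most $C(x/n')^{1/2}$ in modulus, with probability at least $1-Ce^{-x}$.

For the first sum, apply (3) to the Taylor polynomial of $F$. When the copies have norm at most $C\delta$, this gives
$$\sum_a\omega_aF(z_a)=\sum_{j=0}^k\frac1{j!}D^jF(0)[\xi^{(1)},\ldots,\xi^{(j)}]+O(\delta^{k+1}).$$
The same expansion, with every argument equal to $\xi_*$, holds for $\xi_*=F(\xi_*)$. Subtract the two expansions, replacing one argument at a time. We obtain
$$\Big\langle v,\sum_a\omega_aF(z_a)-\xi_*\Big\rangle=\sum_{j=1}^k\langle v_j,\xi^{(j)}-\xi_*\rangle+O(\delta^{k+1}),$$
where $v_j$ is a function of $\xi^{(1)},\ldots,\xi^{(j-1)}$ only.

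When these earlier copies have norm at most $C\delta$, we have $\|v_j\|\le C\delta$. This is because $\|DF(0)\|\le\delta$, and each higher-order term contains another argument of norm $O(\delta)$. Now $\xi^{(j)}$ is independent of $v_j$, so (9) applies conditionally. With probability at least $1-Ce^{-x}$, the last display is therefore at most $C\{\delta(x/n_0)^{1/2}+\delta^{l+2}\}$ in modulus. This completes the induction.

The step $l=k-1$ gives (8) and the bound on $z_a$. In that step $n'=n\{1-o(1)\}$. Since $\delta n_0^{-1/2}$ and $\delta^{k+1}$ are both $o(n^{-1/2})$, the first assertion follows. $\square$

### Proof of Theorem 1

Throughout we condition on a first block in $\mathcal E$.

*Part (a).* For $J\in\mathcal J$ and nonempty $I\subseteq J$, put $w=|J\setminus\mathcal A|+|I|$, so that $w\le4q$. At most $(2p)^w$ pairs $(J,I)$ have a given value of $w$.

Let $C$ be the constant in Lemma 7. Put $C_0=16C^2$ and
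$$y_n=\min\{\lambda_n/(8C^2),\ 2\log(p\vee n)\}.$$
Then $y_n-\log p\to\infty$ and $4qy_n\le x_n$.

Apply Lemma 7 with $x=wy_n$ on a $1/2$-net of the unit sphere of $\mathbb R^{I\times d}$, which has at most $5^{dw}$ points. Outside an event of probability at most $C\sum_{w\ge1}(2p\,5^de^{-y_n})^w\to0$, all pairs satisfy
$$n\|(\hat B^J-B_*)_I\|^2\le4C^2wy_n\le w\lambda_n/2 .$$

Take $J\supsetneq\mathcal A$ and $I=J\setminus\mathcal A$. Then $w=2|I|$ and $(B_*)_I=0$, so $\mathcal A$ passes.

Next let $S\ne\mathcal A$ with $|S|\le s$. Take $J=S\cup\mathcal A$ and $I=\mathcal A\setminus S=J\setminus S$. Then $I$ is nonempty and $|J\setminus\mathcal A|\le|I|$, so $w\le2|I|$. The singular values of $(\tilde B^{\mathsf T}B_0)^{-1}$ are at least one, so each active row of $B_*$ has norm at least $b_n$. Therefore
$$\sqrt n\,\|\hat B^J_I\|\ge|I|^{1/2}(\sqrt n\,b_n-\lambda_n^{1/2})>(\lambda_n|I|)^{1/2},$$
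and $S$ does not pass. Hence $\hat{\mathcal A}=\mathcal A$.

*Part (b).* Apply Lemma 7 with $J=\mathcal A$, and with $x$ a large multiple of $s$, on a $1/2$-net of the unit sphere of $\mathbb R^{\mathcal A\times d}$. This gives $\|\hat B^{\mathcal A}-B_*\|=O_p\{(s/n)^{1/2}\}$. The matrix $B_*$ spans $\mathcal S_{Y|X}$ and has singular values at least one, so (b) follows from (a).

*Part (c).* Take $J=\mathcal A$. Let $K_0$ be the Moore–Penrose inverse of $DM(\theta_0)$ restricted to $\{B_0^{\mathsf T}\Delta=0\}$. It is bounded by Lemma 5.

Extend this restriction, and that of $D\hat M(\check\theta_{\mathcal A})$ to $\mathcal T_{\mathcal A}$, by zero on the respective orthogonal complements. The two extensions differ by $o_p(1)$. For maps of finite rank,
$$\|A^+-A'^+\|\le3\max(\|A^+\|^2,\|A'^+\|^2)\,\|A-A'\|$$
(Wedin, 1973). Hence $\|K_{\mathcal A}-K_0\|=o_p(1)$. Also $\check\theta_{\mathcal A}+z_a-\theta_0=o_p(1)$.

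In (8), replace $K_{\mathcal A}$ by $K_0$ and $\check\theta_{\mathcal A}+z_a$ by $\theta_0$. Given the earlier blocks, the resulting change is a centred average, and by Lemma 4 its variance is $o_p(1/n)$. The final block contains $n\{1-o(1)\}$ observations, so its average may be replaced by the average over the whole sample, with error $o_p(n^{-1/2})$.

Let $\Psi$ be the $B$-component of $-K_0g_{\theta_0}$, padded with zero rows. Using $\sum_a\omega_a=1$ and $M(\theta_0)=0$, we obtain for every bounded nonrandom $L'$
$$\langle L',\hat B-B_*\rangle=n^{-1}\sum_{j=1}^n\langle L',\Psi_j\rangle+o_p(n^{-1/2}).$$

We have the identity
$$\hat\eta_H-\eta_H=(I_p-\eta_HH^{\mathsf T})(\hat B-B_*)(H^{\mathsf T}\hat B)^{-1},$$
and $H^{\mathsf T}\hat B-H^{\mathsf T}B_0=o_p(1)$. Apply the preceding expansion to each of the $d^2$ entries of $L^{\mathsf T}(I_p-\eta_HH^{\mathsf T})(\hat B-B_*)$. This proves the expansion in (c), with
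$$\zeta=\big\langle L,\ (I_p-\eta_HH^{\mathsf T})\,\Psi\,(H^{\mathsf T}B_0)^{-1}\big\rangle. \tag{10}$$

By (1) and Lemma 4, $\zeta$ is centred and has bounded sub-exponential norm, so Lyapunov's theorem applies. Finally, $\Psi$ is defined from $(Y,X_{\mathcal A})$ and its law alone, and this pair satisfies (C1)–(C3). The same proof thus gives the same expansion for the oracle. $\square$

### Proof of Theorem 2

*Part (a).* For $j=s,\ldots,p$, let $\eta^{(j)}$ have its first $s-1$ entries equal to $\{(1-b^2)/(s-1)\}^{1/2}$, which is at least $b$. Let its $j$th entry be $b$ and its other entries zero. The Kullback–Leibler divergence between any two of the resulting sample distributions is $nb^2$. Fano's inequality gives the bound.

*Parts (b) and (c).* Let $\mathcal N$ consist of the pairs $(f,\rho)$ in which $f$ is a continuous positive density on $[0,1]^2$ and $\rho:[0,1]\to(0,1)$ is continuous and nonconstant. Such a pair defines a law with $X\sim f$ and $\Pr(Y=1|X)=\rho(X_1)$, for which $d=1$ and $\mathcal A=\{1\}$. For part (c), require also that $\int(x_2-\frac12)f(x)\,dx_2=0$ for all $x_1$, so that (C2) holds.

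In either case $\mathcal N$ is an open subset of a closed affine subspace under the supremum norm. It is therefore a Baire space.

Suppose that a selector is consistent on $\mathcal N$. The sets
$$\{(f,\rho):\Pr(\hat{\mathcal A}=\{1\})\ge3/4\text{ for all }n\ge N\},\qquad N=1,2,\ldots,$$
are closed and cover $\mathcal N$. One of them, with index $N$ say, therefore contains a ball of the affine subspace. Let this ball have centre $(f_0,\rho_0)$ and radius $2\varepsilon$.

Let $\rho_t(x)$ be continuous functions that converge uniformly to $\rho_0(x_1)$ as $t\to0$. Define
$$\bar\rho_t(x_1)=\frac{\int f_0\rho_t\,dx_2}{\int f_0\,dx_2},\qquad h_t=f_0(\rho_t-\bar\rho_t),\qquad\chi_j(x_1)=\sqrt2\cos(2\pi jx_1).$$
Then $\int h_t\,dx_2=0$, and $h_t\to0$ uniformly. For a fixed small $t>0$, all the pairs
$$(f^{(j)},\rho^{(j)})=(f_0+\chi_jh_t/\varepsilon,\ \ \bar\rho_t+\varepsilon\chi_j)$$
lie in the ball. In part (c) this requires in addition that $\int x_2h_t\,dx_2=0$.

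As $j\to\infty$, $\chi_j\to0$ and $\chi_j^2\to1$ in the weak-$*$ topology of $L^\infty$. Thus $f^{(j)}\to f_0$ and $f^{(j)}\rho^{(j)}\to f_0\bar\rho_t+h_t=f_0\rho_t$ in that topology. The $n$-fold product densities are bounded, and they also converge weak-$*$, because product functions span a dense subspace of $L^1$. So, under the law with $X\sim f_0$ and $\Pr(Y=1|X)=\rho_t(X)$, we have $\Pr(\hat{\mathcal A}=\{1\})\ge3/4$ for all $n\ge N$.

For (b), extend $\rho_0$ continuously and take $\rho_t(x)=\rho_0(x_1+tx_2)$. This law has $d=1$ and $\mathcal A=\{1,2\}$, so the selector is inconsistent for it.

For (c), choose a nonzero continuous function $\phi$ that vanishes on $[\frac12,1]$ and satisfies $\int\phi=\int x_2\phi=0$. Take $\rho_t(x)=\rho_0(x_1)+t\phi(x_2)/f_0(x)$. Then $h_t=t\phi$, so the extra requirement holds.

On the upper half of the square, $\rho_t$ equals the nonconstant function $\rho_0(x_1)$. It could therefore be invariant only in the direction of $x_2$, and it is not, since $\phi\ne0$. Hence $d=2$, condition (C2) holds trivially, and $\mathcal A=\{1,2\}$. The selector is again inconsistent. $\square$
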